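# Perfect with Logarithmic Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that O(log m) bits per parameter suffice for a randomly sampled Bayesian network on m variables to be perfect with high probability, whatever its graph, when the variables have a bounded number of states and none is binary. The earlier bound was linear in m, and the logarithmic order is optimal. When binary variables are present, O((ℓ+1) log m) bits suffice, where ℓ is the largest number of binary variables on a chordless directed path. Without any condition on ℓ, O(log m) bits suffice for adjacency- and orientation-faithfulness, which guarantee that the PC algorithm is correct. In contrast, linear Gaussian networks can require about m/2 bits.

## 1 INTRODUCTION

Suppose that the tables of a Bayesian network are filled with random b-bit numbers. How large must b be for the distribution to have no independencies beyond those implied by the graph? For real-valued parameters, Meek (1995) and Spirtes, Glymour and Scheines (2000) show that additional independencies have probability zero, and Boeken, Forré and Mooij (2024) give analogues for much larger classes of networks. Meek and Chickering (2003) pose the finite-precision question. They show that slightly more than m bits suffice for m variables, and they ask for tighter bounds. We know of no published improvement. Their bound treats each of the roughly $2^m$ conditioning sets as a separate opportunity for cancellation, so with 64-bit parameters it is vacuous from 48 binary variables onward.

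In this paper, we show that the exponential number of conditioning sets need not be paid for. If no variable is binary, the probability of a non-perfect distribution is at most a fixed polynomial in m divided by $2^b$. The bound holds for every graph, even when the tables have exponentially many rows, and it determines the worst-case number of bits up to a constant factor. Binary variables affect the bound only through the number of them that lie on one chordless directed path. For the independencies that matter to the PC algorithm, they do not affect it at all. We do not settle full perfectness for networks with long chains of binary variables.

These results bear on the use of synthetic networks to evaluate structure-learning algorithms, which presumes that the sampled distribution is perfect. In the cases above, the precision that justifies this presumption is a constant multiple of the number of bits needed to name a variable. This property depends on the form of the conditional distributions: we show that it fails for linear Gaussian networks.

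The reason for the difference is that a discrete independence must hold at every value of the conditioning variables. We prove that if an independence imposes only t constraints on the parameters, then it implies a system of equations that can be specified by naming O((ℓ+1)t) variables, and that this reduction can be continued until the length of the specification is matched by the number of constraints that remain. The main step is a geometric analogue of Tarsi's lemma, which states that a minimally unsatisfiable CNF formula has more clauses than variables (Aharoni & Linial, 1986).

## 2 NETWORKS AND PERFECT DISTRIBUTIONS

Let $\mathcal G$ be a directed acyclic graph (DAG) on a set $V$ of $m\ge2$ variables. Variable $v$ has states $1,\dots,r_v$, where $2\le r_v\le r$. We write $\mathrm{Ch}(M)$ for the set of vertices that have a parent in $M$.

We use the parameterization of Meek and Chickering (2003). The probability that $v$ is in state $h$, given the $j$th configuration of its parents, is

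$$\theta_{vjh}=\beta_{vjh}\prod_{l<h}(1-\beta_{vjl}),\qquad \beta_{vjr_v}=1. \tag{1}$$

The vector $\beta$ of parameters $\beta_{vjh}$ with $h<r_v$ ranges over a unit cube, and every collection of conditional tables arises from some $\beta$. The joint distribution is the product of the tables.

A directed path is *chordless* if no edge of $\mathcal G$ joins two non-consecutive vertices of the path. The *binary depth* $\ell$ is the largest number of binary variables on a chordless directed path. Thus $\ell=0$ when every variable has at least three states.

### 2.1 PERFECTNESS AND RESTRICTED FAITHFULNESS

A distribution is *perfect* for $\mathcal G$ if its conditional independencies are exactly the d-separations of $\mathcal G$ (Pearl, 1988). It is enough to examine pairs of variables.

**Proposition 1 (Meek & Chickering, 2003)** *A distribution that factors according to $\mathcal G$ is perfect if and only if, whenever two variables $x,y$ are d-connected given a set $C\subseteq V\setminus\{x,y\}$, they are dependent given $C$.*

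The distribution is *restricted faithful* if $x$ and $y$ are dependent given $C$ in each of the following cases:

1. $x$ and $y$ are adjacent.
2. They are non-adjacent, and $x\to w\leftarrow y$ for some $w\in C$.
3. They are non-adjacent, and some $w\notin C$ is a non-collider on a path $x,w,y$.

These are the adjacency- and orientation-faithfulness conditions of Ramsey, Spirtes and Zhang (2006). They guarantee that the PC algorithm, given correct independence tests, recovers the equivalence class of $\mathcal G$. They still involve exponentially many conditioning sets.

## 3 SAMPLING SCHEMES

Following Meek and Chickering, a *$b$-bit $u$-bounded independent sampling scheme* draws the parameters independently from the grid $\{l/(2^b-1):0\le l<2^b\}$, giving each grid value probability at most $u/2^b$. Uniform sampling has $u=1$.

A row of a table is uniform Dirichlet when its parameters are independent with $\beta_{vjh}\sim\mathrm{Beta}(1,r_v-h)$. The *derived uniform Dirichlet scheme* gives each grid value a probability proportional to this density. Meek and Chickering show that it is $2^{r-1}$-bounded, and a smaller constant is available.

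**Proposition 2** *The derived uniform Dirichlet scheme is $2r$-bounded.*

**Proof:** The density is non-increasing, is at most $r$, and has integral one. Its sum over the grid is therefore at least $2^b-1$. Each probability is at most $r/(2^b-1)\le 2r/2^b$. □

## 4 THE NUMBER OF BITS FOR PERFECTNESS

This section states our upper and lower bounds. The theorems are proved in Section 6.

**Theorem 1** *For every DAG with binary depth $\ell$ and every $b$-bit $u$-bounded independent sampling scheme, the probability that the sampled distribution is not perfect is at most*

$$\frac{u\,r\,(8m)^{32+54\ell}}{2^b}.$$

Proposition 2 gives the following consequence.

**Corollary 1** *The derived uniform Dirichlet scheme yields a perfect distribution with probability at least $1-\eta$ whenever*

$$b\ \ge\ (32+54\ell)\log_2(8m)+2\log_2 r+\log_2(2/\eta).$$

The corollary is also informative for many entirely binary networks. For example, order the vertices and include each forward edge independently with probability $d/m$, where $d$ is fixed. The expected number of directed paths with $k$ edges is at most $md^k/(k+1)!$. Hence $\ell=O(\log m)$ with probability tending to one, and $O(\log^2m)$ bits suffice.

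For restricted faithfulness, the binary depth disappears and the exponent is small.

**Theorem 2** *For every DAG and every $b$-bit $u$-bounded independent sampling scheme, the probability that the sampled distribution is not restricted faithful is at most*

$$\frac{1280\,u\,r\,m^5}{2^b}.$$

With uniform 64-bit parameters, this is below $0.005$ for any network on 500 binary variables.

The next result shows that, for each fixed number of states, the logarithmic order cannot be improved.

**Theorem 3** *Let $\mathcal G$ have $\lfloor m/2\rfloor$ disjoint edges and no others, and let every variable have $r$ states. Under the derived uniform Dirichlet scheme, the probability of restricted faithfulness, and hence of perfectness, is at most*

$$\exp\!\big(-\lfloor m/2\rfloor\,2^{-b(r-1)^2}\big).$$

Consequently, when all variables have $r\ge3$ states and $r$ is fixed, the number of bits needed to obtain perfectness with probability $1/2$ on every DAG is $\Theta(\log m)$. The same holds for restricted faithfulness for every fixed $r\ge2$.

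Finally, no such result holds for Gaussian networks.

**Theorem 4** *Let $\mathcal G$ consist of the paths $x\to w_i\to y$ for $1\le i\le m-2$. Draw the edge coefficients of a linear Gaussian network independently from symmetric distributions on $\{l/(2^b-1):|l|<2^b\}$, and take any positive noise variances. The probability of restricted faithfulness, and hence of perfectness, is at most $8m\,4^b/2^m$.*

## 5 DISCUSSION

The main remaining question is whether $\ell$ can be removed from Theorem 1. Our proof uses the fact that a variable with three states can transmit a dependence while leaving any one chosen state unused. A binary variable cannot do this. When $\ell$ is of order $m/\log m$ or larger, Theorem 1 does not improve on the linear bound, although Theorem 2 still applies.

We have not optimized the exponent in Theorem 1. For $\ell=0$, it improves on the bound of Meek and Chickering beyond a few hundred variables. For a million ternary variables, it requires fewer than 750 bits, where their bound requires about a million.

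Our results concern exact independence. They do not bound the strength of the dependencies, which is the subject of work on strong faithfulness (Uhler, Raskutti, Bühlmann & Yu, 2013).

## 6 APPENDIX: PROOFS

We first outline the argument. An unwanted independence places $\beta$ on an algebraic set, and a component of codimension $t$ has probability about $2^{-bt}$. Each conditioning variable acts as a switch: once its value is chosen, certain parameters become irrelevant. If there are more than $t$ switches, we can remove some of them and replace the tables of their children by fixed ones. The children become switches in turn. When this process stops, $\beta$ lies on a component whose codimension is at least the number of remaining switches. That component has a description whose length is proportional to its codimension, so we can take a union bound over descriptions.

Throughout, $\varepsilon=u/2^b$. We allow the parameters to be complex, in which case the rows defined by Equation 1 still sum to one. Components are irreducible components, and closures are Zariski closures.

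### 6.1 POLYNOMIALS AND SUBSPACES

The first lemma is a form of the Schwartz–Zippel bound for varieties; see Cohen and Moshkovitz (2021) for a closely related statement. The degree of an algebraic set is the sum of the degrees of its components. We use Bézout's inequality $\deg(Y\cap Y')\le\deg Y\deg Y'$ (Heintz, 1983).

**Lemma 1** *Let $Z\subseteq\mathbb C^n$ be the common zero set of polynomials of degree at most $d$. Let $\beta$ have independent coordinates, each taking any one value with probability at most $\varepsilon$. The probability that $\beta$ lies on a component of $Z$ of codimension $t$ is at most $(d\varepsilon)^t$.*

**Proof:** Choose linear combinations $g_1,\dots,g_t$ of the polynomials successively. Choose $g_i$ so that it does not vanish identically on any component of $\{g_1=\dots=g_{i-1}=0\}$ that is not contained in $Z$. Every component of $\{g_1=\dots=g_t=0\}$ is then contained in $Z$ or has codimension $t$. Hence the components of $Z$ of codimension $t$ are components of this set, and their degrees sum to at most $d^t$.

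It remains to show that an irreducible $W$ of codimension $t$ has probability at most $\varepsilon^t\deg W$. We use induction on $n$, the case $n=0$ being trivial. If the first coordinate is constant on $W$, matching it has probability at most $\varepsilon$, and the other coordinates must lie on a variety of codimension $t-1$ and the same degree. Otherwise, fixing the first coordinate leaves a slice of degree at most $\deg W$ whose components all have codimension $t$ in $\mathbb C^{n-1}$. The induction hypothesis applies in both cases. □

For a polynomial $f$ of degree at most one in each variable, put

$$\Delta_{ij}f=f\,\partial_i\partial_jf-\partial_if\,\partial_jf.$$

This polynomial involves neither $z_i$ nor $z_j$. The next lemma is an algebraic form of weak transitivity (Pearl, 1988). It rests on a known factorization criterion (e.g., Shpilka & Volkovich, 2010).

**Lemma 2** *Let $f(z_0,\dots,z_n)$ have degree at most one in each variable. If $\Delta_{i-1,i}f\not\equiv0$ for $i=1,\dots,n$, then $\Delta_{0n}f\not\equiv0$.*

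**Proof:** Each variable occurs in at most one irreducible factor of $f$. If no factor contains both $z_i$ and $z_j$, direct calculation gives $\Delta_{ij}f\equiv0$. If $f=gg'$ with $g$ irreducible and containing both, then $\Delta_{ij}f=(g')^2\Delta_{ij}g$. This is non-zero, because otherwise $g$ would divide $\partial_ig$ or $\partial_jg$. Thus $\Delta_{ij}f\not\equiv0$ exactly when $z_i$ and $z_j$ occur in the same factor, and this relation is transitive. □

Rado's theorem (1942) states that finitely many subsets of a vector space have linearly independent representatives if, for each $k$, any $k$ of the subsets span a space of dimension at least $k$. We use it as Hall's theorem is used in the proof of Tarsi's lemma.

**Lemma 3** *For each $v$ in a finite set $S$, let $(E_{v,\pi})_\pi$ be a non-empty family of subspaces of a $t$-dimensional space, and put $E_v=\sum_\pi E_{v,\pi}$. If $|S|>t$, there are a non-empty $N\subseteq S$ and choices $\pi_v$ such that*

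$$\sum_{v\in N}E_{v,\pi_v}=\sum_{v\in N}E_v.$$

**Proof:** Take a minimal $N$ with $\dim\sum_{v\in N}E_v<|N|$, and fix $v_0\in N$. By minimality and Rado's theorem, we can choose independent vectors from the sets $\bigcup_\pi E_{v,\pi}$ for $v\in N\setminus\{v_0\}$. These $|N|-1$ vectors must span $\sum_{v\in N}E_v$. Choose $\pi_v$ so that $E_{v,\pi_v}$ contains the vector chosen for $v$, and choose $\pi_{v_0}$ arbitrarily. □

### 6.2 ROUTES

Fix $x$, $y$ and $C$. Let $\mathcal H$ be $\mathcal G$ with all edges out of $C$ deleted. Let $A(v)$ be the set of ancestors of $v$ in $\mathcal H$, including $v$ itself. As in Meek (1995), we witness a d-connection by a singly connected subgraph.

A *route* consists of the following:

- distinct *terminals* $a_0=x,a_1,\dots,a_k=y$, with $a_1,\dots,a_{k-1}\in C$;
- distinct *sources* $s_1,\dots,s_k$ outside $C$;
- subgraphs $R_0,\dots,R_k$ of $\mathcal H$, where $R_i$ is the union of directed paths from $s_i$ and $s_{i+1}$ to $a_i$ that coincide after they first meet.

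For $i=0$ and $i=k$ there is only one path, which may have no edges. We require that $R_{i-1}$ and $R_i$ share only $s_i$, that the $R_i$ are otherwise disjoint, and that none of their edges enters a source.

*Route parents* and *route children* refer to the edges of the $R_i$. A *relay* is a route vertex outside $C$. The only route vertices in $C$ are $a_1,\dots,a_{k-1}$, and they have no route children.

**Lemma 4** *If $x$ and $y$ are d-connected given $C$, there is a route with the following properties.*

*(a) Each $R_i$ contains at most $2\ell$ binary variables.*

*(b) $A(a_i)$ and $A(a_j)$ are disjoint when $|i-j|\ge2$. If $e\in C$ and $A(e)$ meets both $A(a_i)$ and $A(a_j)$, then $|i-j|\le2$.*

*(c) Every route vertex in $A(a_i)$ belongs to $R_i$.*

**Proof:** Form an undirected graph on $C\cup\{x,y\}$ by joining $v$ and $w$ when $A(v)$ meets $A(w)$. Take a d-connecting path, and extend each collider by a shortest directed path to $C$. All these edges lie in $\mathcal H$, and each collider-free stretch of the path contains a common ancestor of its two ends. Hence $x$ and $y$ are connected in the undirected graph. Let $a_0,\dots,a_k$ be a shortest path between them. This gives (b).

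Let $s_i$ be the last vertex of $A(a_{i-1})\cap A(a_i)$ in a topological order. These vertices lie outside $C$, and they are distinct by (b). Form $R_i$ from a tree of shortest directed paths into $a_i$ in $\mathcal H$. A chord of such a path would also lie in $\mathcal H$, so the paths are chordless. This gives (a).

Suppose that $w$ lies on one of the two paths that start at $s_i$, and that $w\in A(a_j)$ for a terminal $a_j$ other than the end of that path. Then $s_i\in A(a_j)$, so (b) forces $j\in\{i-1,i\}$. Thus $w\in A(a_{i-1})\cap A(a_i)$, and $w=s_i$ by the choice of $s_i$. This proves (c) and the requirements on intersections. Because each source is an ancestor of two terminals, it also shows that a source can occur only at the start of a path. □

### 6.3 STAGES

Fix any route. A *stage* is a set $M\subseteq C\cup\mathrm{Ch}(M)$ that contains no binary relay. We call its members *retired*, and we put

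$$F=\mathrm{Ch}(M),\qquad K=C\setminus(M\cup F),$$

$$S=\{v\in(C\cup F)\setminus M:\ v\text{ is not a binary relay}\}.$$

The vertices in $F$ will have their tables replaced, and those in $K$ will supply evidence. We call the vertices in $S$ *switches*. Note that $K\subseteq S$.

A *context* $c$ assigns a *position* $c_v$ to every vertex:

- For a non-binary relay, the position is a pair $(p_v,q_v)\in\{(1,2),(1,3),(2,3)\}$.
- For a binary relay, it is $(p_v,q_v)=(1,2)$.
- For any other vertex, it is one of the states 1 and 2.

Retired vertices must have the default position, which is $(1,2)$ or 1. A position *excludes* the states that do not appear in it. Every state of a switch is excluded by at least one of its positions.

Let $\xi$ be a configuration of $V$, and let $\theta_v(\xi)$ be the entry of the table of $v$ that $\xi$ selects. Each route vertex has a *signal*

$$B_v(\xi)=\begin{cases}\mathbf 1[\xi_v=p_v]&\text{if $v$ is a relay},\\ \mu_v(\xi)&\text{if }v\in C\cap F,\\ \beta_{vj1}&\text{if }v\in C\setminus F.\end{cases}$$

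Here $j$ is the parent configuration in $\xi$, and $\mu_v$ is the mean of the signals of the route parents of $v$. For a source we set $\mu_v=1/2$.

The *template* of a relay is the table that gives state $p_v$ probability $\mu_v$ and state $q_v$ probability $1-\mu_v$. The template of any other vertex outside $C$ is the point mass at $c_v$. For $v\notin C$, let $T_v$ be the template if $v\in F$, and let $T_v=\theta_v$ otherwise. Define

$$\langle g\rangle_{M,c}=\sum_{\xi:\ \xi_C=c_C}g(\xi)\prod_{v\notin C}T_v(\xi)\prod_{v\in K}\theta_v(\xi). \tag{2}$$

A terminal is *open* if it is not in $K$. A *gap* is a pair $(a,a')$ of consecutive open terminals, and its *test* is

$$\langle1\rangle\langle B_aB_{a'}\rangle-\langle B_a\rangle\langle B_{a'}\rangle .$$

Let $D_{M,c}$ be the product of $\langle1\rangle$ and the tests of all gaps. Each bracket here is a polynomial in $\beta$ of degree at most $mr$, so

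$$\deg D_{M,c}\le(2k+1)mr\le2m^2r. \tag{3}$$

Let $Z_M$ be the set on which $D_{M,c}$ vanishes for every context $c$.

**Remark 1** *If $x$ and $y$ are independent given $C$ under $\beta$, then $\beta\in Z_\emptyset$.* Indeed, at this stage $K=C$, the only gap is $(x,y)$, and its test is $P(c_C)P(p_x,p_y,c_C)-P(p_x,c_C)P(p_y,c_C)$.

**Lemma 5** *No $D_{M,c}$ is identically zero.*

**Proof:** Choose the parameters so that every vertex outside $C$ has its template. Give each terminal $v\in C$ probabilities $\mu_v$ and $1-\mu_v$ for states 1 and 2. Make each other $v\in C$ equal to $c_v$ with certainty.

The signals $\sigma_1,\dots,\sigma_k$ of the sources are now independent fair bits. Given these bits, the expected signal of $a_i$ is the mean of the source bits in $R_i$, and the signals of different terminals are independent. A terminal $a_i\in K$ weights $(\sigma_i,\sigma_{i+1})$ by one of the non-singular matrices

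$$\begin{pmatrix}0&1/2\\1/2&1\end{pmatrix},\qquad\begin{pmatrix}1&1/2\\1/2&0\end{pmatrix}.$$

Alternating bits have positive weight, so $\langle1\rangle>0$.

Consider a gap $(a_i,a_j)$. Under the normalized weights, the three blocks $(\sigma_1,\dots,\sigma_i)$, $(\sigma_{i+1},\dots,\sigma_j)$ and $(\sigma_{j+1},\dots,\sigma_k)$ are independent. The test is therefore a positive multiple of the covariance of $\sigma_{i+1}$ and $\sigma_j$. Their joint table is proportional to a product of the matrices above, or to the identity if $j=i+1$. This table is non-singular, so the covariance is not zero. □

### 6.4 RETIRING SWITCHES

**Lemma 6** *Let $W$ be a component of $Z_M$ of codimension $t<|S|$. Then $W\subseteq Z_{M\cup N}$ for some non-empty $N\subseteq S$.*

**Proof:** *Step 1: moves that preserve an equation.* For a switch $v$ and a position $\pi$, we define the following one-parameter groups of transformations of $\beta$, called *$(v,\pi)$-moves*.

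- Translate any one parameter of a child of $v$, in a row where $v$ has a state that $\pi$ excludes.
- If $v\in C$ and $\pi=1$, multiply all the $\beta_{vj1}$ by a common non-zero factor, or translate any one $\beta_{vjh}$ with $2\le h<r_v$.
- If $v\in C$ and $\pi=2$, multiply all the $1-\beta_{vj1}$ by a common non-zero factor.

Suppose that $c_v=\pi$. Because $v\in C\cup F$, configurations in which $v$ has an excluded state contribute nothing to Equation 2. If $v\in C\cap F$, its own parameters do not appear. If $v\in K$, they appear only in the factor $\beta_{vj1}$ when $\pi=1$, or $(1-\beta_{vj1})\beta_{vj2}$ when $\pi=2$. Hence every $(v,\pi)$-move multiplies $D_{M,c}$ by a non-zero constant.

For $N\subseteq S$, let $\Gamma_N$ be the group generated by the $(v,\pi)$-moves for $v\in N$ and *all* positions $\pi$. It consists of the combinations of the following maps:

- arbitrary translations of the parameters of $\mathrm{Ch}(N)$;
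- for $v\in N\cap C$, a map $\beta_{vj1}\mapsto\lambda\beta_{vj1}+\lambda'$ common to all $j$, where $\lambda\ne0$;
- for $v\in N\cap C$, arbitrary translations of the $\beta_{vjh}$ with $2\le h<r_v$.

It is a connected algebraic group, and the velocity vectors of the moves span the tangent spaces of its orbits. Let $W_N$ be the closure of $\Gamma_NW$, which is irreducible.

*Step 2: one position for each switch is enough.* In characteristic zero, the differential of the dominant map $\Gamma_N\times W\to W_N$ has rank $\dim W_N$ on a dense open set. Its rank does not depend on the group element. We can therefore choose a smooth point $\beta^\circ$ of $W$ such that, for every $N\subseteq S$, the rank at $(\mathrm{id},\beta^\circ)$ is $\dim W_N$.

Let $\mathcal T$ be the tangent space of $W$ at $\beta^\circ$. Let $L_{v,\pi}$ be the span of the velocities of the $(v,\pi)$-moves at that point. Apply Lemma 3 to the images of these spaces in the $t$-dimensional quotient by $\mathcal T$. We obtain a non-empty $N$ and positions $\pi_v$ with

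$$\mathcal T+\sum_{v\in N}L_{v,\pi_v}=\mathcal T+\sum_{v\in N}\sum_\pi L_{v,\pi}. \tag{4}$$

The right side has dimension $\dim W_N$.

Now consider the map that applies all the $(v,\pi_v)$-moves for $v\in N$ to a point of $W$, in a fixed order and each with its own group parameter. Its image lies in $W_N$. The image of its differential at the identity and $\beta^\circ$ is the left side of Equation 4, so the map has dense image in $W_N$. By Step 1,

$$D_{M,c}\text{ vanishes on }W_N\text{ whenever }c_v=\pi_v\text{ for all }v\in N. \tag{5}$$

*Step 3: passing to the next stage.* The set $M'=M\cup N$ is a stage, with $F'=F\cup\mathrm{Ch}(N)$ and $K'=K\setminus(N\cup\mathrm{Ch}(N))$. Suppose, for a contradiction, that $D_{M',c'}(\beta)\ne0$ for some $\beta\in W$ and some context $c'$ of $M'$. Write $B'_v$ for the signals determined by $M'$, $c'$ and $\beta$.

Let $c$ equal $\pi_v$ at each $v\in N$ and equal $c'$ elsewhere. For $v\in N$, identify the states in $\pi_v$, in order, with the states in the default position. This identification preserves the signals of relays, and hence all templates and all $\mu_v$.

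Introduce a variable $z_v$ for each terminal $v\in K\setminus K'$. We define $\beta(z)$ by making the following changes to $\beta$.

1. If $v\in F'\setminus F$ lies outside $C$, give it its template as its table.
2. If $v\in F'\setminus F$ is a terminal in $C\cap M$, set $\beta_{vj1}=\mu_v$.
3. If $v\in K\setminus K'$, let $\phi_j=1+z_vB'_v$ if $v$ is a terminal, and let $\phi_j=1$ otherwise. When $c_v=1$, set $\beta_{vj1}=\phi_j$. When $c_v=2$, set $\beta_{vj1}=1-\phi_j$ and $\beta_{vj2}=1$. In both cases, the evidence factor of $v$ becomes $\phi_j$.

Changes at vertices of $\mathrm{Ch}(N)$ are translations in $\Gamma_N$. Every other changed vertex lies in $(N\cap K)\setminus F'$. If it is a terminal, its signal is the original $\beta_{vj1}$. The change to its first parameters is thus a common affine map, possibly with slope zero. It follows that $\beta(z)$ lies in the closure of $\Gamma_N\beta$, and hence in $W_N$.

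We compare Equation 2 at the two stages. The vertices in $F$ have matching templates and signals. Changes 1 and 2 match the templates and signals at the vertices of $F'\setminus F$ outside $K$. Change 3 determines the factors of $K\setminus K'$. Every remaining vertex has unchanged parameters and has no parent in $N$. Thus, for every set $J$ of terminals that are open at stage $M$,

$$\Big\langle\prod_{a\in J}B_a\Big\rangle_{M,c}(\beta(z))=\Big\langle\prod_{a\in J}B'_a\prod_v(1+z_vB'_v)\Big\rangle_{M',c'}(\beta), \tag{6}$$

where $v$ ranges over the terminals in $K\setminus K'$.

Taking $J=\emptyset$ and $z=0$ shows that $\langle1\rangle_{M,c}(\beta(z))$ is a non-zero polynomial in $z$. Next let $(a,a')$ be a gap of $M$. List the terminals from $a$ to $a'$ that are open at $M'$ as $w_0=a,w_1,\dots,w_n=a'$, and put

$$f(z_0,\dots,z_n)=\Big\langle\prod_{i=0}^n(1+z_iB'_{w_i})\Big\rangle_{M',c'}(\beta).$$

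The number $\Delta_{i-1,i}f(0)$ is the test of a gap of $M'$, so it is not zero. Lemma 2 gives $\Delta_{0n}f\not\equiv0$. By Equation 6, $\Delta_{0n}f$ is the test of $(a,a')$ at $\beta(z)$, with the variables $z_v$ outside this gap set to zero.

Every factor of $D_{M,c}(\beta(z))$ is therefore a non-zero polynomial in $z$. This contradicts (5). □

**Corollary 2** *Every $\beta\in Z_\emptyset$ lies, for some stage $M$, on a component of $Z_M$ of codimension $t\ge\max(1,|S|)$.*

**Proof:** Take a maximal stage $M$ with $\beta\in Z_M$, and any component of $Z_M$ containing $\beta$. Lemma 6 gives $t\ge|S|$, and Lemma 5 gives $t\ge1$. □

### 6.5 SHORT DESCRIPTIONS

The sets $C$ and $M$, and the route itself, can be large even when $t$ is small. We now show that little information about them is needed.

**Lemma 7** *For each $t\ge1$, there is a collection of at most $(8m)^{(30+54\ell)t}$ systems of polynomials of degree at most $2m^2r$ with the following property. For any $x,y,C$, any route given by Lemma 4, and any stage $M$ with $|S|\le t$, every component $W$ of $Z_M$ of codimension $t$ is a component of the zero set of a system in the collection.*

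**Proof:** *Step 1: few gaps are needed.* Call an index $i$ *touched* if $A(a_i)$ meets $A(e)$ for some $e\in K$. By Lemma 4(b), at most $5|K|\le5t$ indices are within distance one of a touched index.

Call a gap *quiet* if neither end is touched. A terminal in $K$ touches both of its neighbors, so a quiet gap has the form $(a_i,a_{i+1})$. For the same reason, both ends of a non-quiet gap are within distance one of a touched index.

For a quiet gap, the sets $A(a_i)\cup A(a_{i+1})$ and $\bigcup_{e\in K}A(e)$ are disjoint, and each is closed under taking parents outside $C$. The sums in Equation 2 therefore factor. The test equals $\langle1\rangle^2\kappa_c$, where the polynomial $\kappa_c$ involves only parameters of vertices in $A(a_i)\cup A(a_{i+1})$. By Lemma 5, $\kappa_c\not\equiv0$. Call a quiet gap *live* if $\kappa_c$ vanishes on $W$ for at least one context $c$.

Select the first live gap, say $(a_i,a_{i+1})$. Then select the first live gap whose left index is at least $i+3$, and continue in this way. By Lemma 4(b), the selected gaps give non-zero polynomials in disjoint sets of variables, all vanishing on $W$. Their common zero set has codimension equal to their number, so at most $t$ gaps are selected. Hence the live gaps have at most $4t$ ends altogether.

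Let $I$ consist of the indices of these ends and the indices within distance one of a touched index. Then $|I|\le9t$. *Keep* the gaps that are live or non-quiet, and let $D^*_c$ be the product of $\langle1\rangle$ and their tests.

Because $W$ is irreducible, for each $c$ some factor of $D_{M,c}$ vanishes on $W$. If that factor is the test of a discarded gap, then $\langle1\rangle$ vanishes on $W$. Thus

$$W\subseteq\{D^*_c=0\text{ for all }c\}\subseteq Z_M,$$

and $W$ is a component of the middle set.

*Step 2: a record of the system.* For a route vertex $v\in F$, follow the route edges backward from $v$, stopping on each branch at the first vertex that is unretired or is a source. Call the stopping vertices the *inputs* of $v$. A source has no inputs, and any other such vertex has one or two.

A retired relay that is neither a source nor a terminal has exactly one route child. All its children in $\mathcal G$ lie in $F$, so it influences Equation 2 only through the mean $\mu$ of that route child. We can therefore sum out all such relays. Since each $R_i$ has at most one vertex with two route parents, the effect is to replace each remaining $\mu_v$, for $v\in F$ not a source, by the mean of the signals of the inputs of $v$.

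List the following vertices, without repetition:

1. the terminals $a_i$ with $i\in I$, in route order;
2. the switches;
3. the binary relays in the $R_i$ with $i\in I$.

By Lemma 4(a), the list has at most $(10+18\ell)t$ entries. For each entry, record the vertex, its inputs if any, and seven flags. Four flags say whether it belongs to $C$, $F$, $M$ and the route. One says whether a kept gap begins there. The last two say whether its inputs are retired.

*Step 3: the record and $\mathcal G$ determine the system.* The record determines $K$, because $K\subseteq S$. It determines the kept gaps, because each one ends at the next listed vertex outside $K$.

Call a vertex *needed* if it belongs to the smallest set that contains $K$ and the ends of the kept gaps and is closed under two rules:

- for a vertex outside $F$, include its parents outside $C$;
- for a route vertex in $F$, include its inputs.

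In the brackets that form $D^*_c$, the tables of all other remaining vertices sum to one, in reverse topological order.

Every needed vertex lies in $\bigcup_{i\in I}A(a_i)\cup\bigcup_{e\in K}A(e)$, and every binary relay in this union is listed. For the first part of the union, this follows from Lemma 4(c). For the second, a vertex of $R_i\cap A(e)$ makes $i$ touched. Since all switches are also listed, every needed unretired vertex of $C\cup F$ is listed.

We can now apply the two rules using only the record. A parent of a vertex outside $F$ is unretired. If it lies in $C$, it is a listed switch and contributes only its position. If it is not listed, it lies outside $C\cup F$ and has its original table. Similarly, an unlisted input either is flagged as retired, in which case it is a source with a fair signal, or lies outside $F$ and has its original table.

The record thus determines the needed vertices, their factors and signals, and the ranges of all positions that occur in these. It therefore determines the set of polynomials $D^*_c$.

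Allowing blanks, each entry has at most $2^7(m+1)^3\le(8m)^3$ possible values. This gives the stated number of systems, and Equation 3 bounds their degrees. □

### 6.6 MAIN RESULTS

**Proof of Theorem 1:** If the distribution is not perfect, Proposition 1 gives variables $x,y$ that are d-connected but independent given some $C$. Take the route of Lemma 4. By Remark 1, Corollary 2 and Lemma 7, there is a $t\ge1$ such that $\beta$ lies on a component of codimension $t$ of the zero set of one of the systems for $t$. These collections of systems do not depend on $\beta$. By Lemma 1, the probability of this event is at most

$$\sum_{t\ge1}\rho^t,\qquad \rho=(8m)^{30+54\ell}\cdot2m^2r\varepsilon.$$

If $\rho\le1/2$, the sum is at most $2\rho$. Otherwise $2\rho>1$. In either case the probability is at most $2\rho\le(8m)^{32+54\ell}r\varepsilon$. □

**Proof of Theorem 2:** In each case of restricted faithfulness, the edge or the two-edge path is itself a route. It has $k=2$ for a collider and $k=1$ otherwise. Remark 1 and Corollary 2 apply to any route, so a violation places $\beta$ on a component of some $Z_M$ of codimension $t\ge\max(1,|S|)$. By Equation 3, the defining polynomials have degree at most $5mr$.

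We record the following:

- the route, in at most $m^3$ ways;
- whether each route vertex lies in $F$ and whether it lies in $M$, in at most $64$ ways;
- the switches off the route, each with a flag for membership in $F$, in at most $(2m)^t$ ways.

This determines $K$, the gaps, and the status of every route vertex. An unrecorded parent of a vertex outside $F$ is unretired, is off the route, and is not a switch, so it lies outside $C\cup F$. A template depends only on route parents. Working backward from $K$ and the terminals, as in Lemma 7, therefore recovers all the polynomials $D_{M,c}$.

By Lemma 1, the probability of a violation is at most $64m^3\sum_{t\ge1}\rho^t$, where $\rho=10m^2r\varepsilon$. As in the previous proof, the probability is then at most $128m^3\rho=1280\,m^5r\varepsilon$. □

**Proof of Theorem 3:** The table of each child has $r$ independent, identically distributed rows. Each row takes at most $n=2^{b(r-1)}$ values. By convexity, all $r$ rows agree with probability at least $n^{1-r}=2^{-b(r-1)^2}$. In that event the child is independent of its parent. These events are independent for the $\lfloor m/2\rfloor$ edges, and restricted faithfulness requires that none of them occur. □

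**Proof of Theorem 4:** Uhler et al. (2013) use a graph with this skeleton to study strong faithfulness. We combine it with a standard pigeonhole argument for subset sums.

Let $n=m-2$. Let $g_i$ be $(2^b-1)^2$ times the product of the two coefficients on $x\to w_i\to y$. The $g_i$ are independent symmetric integers with $|g_i|<4^b$.

Suppose that $\sum_{i\in J}g_i=0$ for a non-empty $J$, and put $C=\{w_i:i\notin J\}$. Then $y$ is a linear function of the variables in $C$ plus noise that is independent of $x$ and $C$. Hence $x$ and $y$ are independent given $C$, which violates restricted faithfulness.

Condition on the magnitudes $|g_i|$, which we may assume are non-zero. The $2^n$ sign vectors are equally likely. If two of them give the same total $\sum_ig_i$, the coordinates on which they differ form a set $J$ as above for both. Sign vectors with no such set therefore have distinct totals. There are at most $2n4^b$ possible totals, so the probability of restricted faithfulness is at most $2n4^b/2^n\le8m4^b/2^m$. □
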